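# Sharp Likelihood Bounds for Diffusion ODEs from the Score Fokker-Planck Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability flow ODE of a diffusion model provides exact likelihoods, but the score matching loss $J$ alone does not control them. Lai et al. (2023) penalize the residual of the score Fokker-Planck equation (score FPE) and bound the KL divergence from the data to the ODE model in terms of $J$ and this residual. Their bound remains of order $\sqrt J$ even when the residual is zero. We determine the true worst-case dependence for Lipschitz scores. Let $R$ be the mean squared residual on noised data. Apart from prior mismatch, the KL divergence is at most of order $J+\sqrt{JR}$ for conservative networks. For arbitrary networks and sub-Gaussian data, it is at most of order $J\log(1/J)+\sqrt{JR}$. Both rates are attained, and the logarithm appears even for exact solutions of the score FPE. Adding an explicit curl term to the residual restores the first rate for every network.

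## 1. Introduction

A score-based generative model learns the gradients of the log-densities of progressively noised data (Song et al., 2021b). The learned field defines a stochastic sampler and a deterministic one, the probability flow ODE. For the stochastic sampler, the score matching loss bounds the KL error linearly (Song et al., 2021a). The density of the ODE also depends on derivatives of the network, and its KL error contains a further term (Lu et al., 2022).

Lai et al. (2023) derived a PDE for the true scores, the score FPE, and proposed penalizing its residual. Their main likelihood guarantee has the form $J+\sqrt{J(M+\sqrt M+C_1)}$, where $M$ measures the residual and $C_1>0$ is fixed. Reducing $M$ from one to zero changes this bound by only a constant factor. It therefore leaves open whether the penalty improves the rate of convergence.

**Our contributions.** We show that it does, and we find the optimal rate.

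(a) We remove $C_1$, and with it all assumptions on the score of the ODE marginals before the terminal time (Theorem 4.1 and Corollary 4.2).

(b) For conservative networks we prove the rate $J+\sqrt{JR}$, with no logarithm. The same rate holds for all networks after a computable correction of the residual (Theorem 4.3). Its Hellinger counterpart has a constant that is logarithmic in the dimension and linear in the Lipschitz constant (Proposition 4.4).

(c) We prove matching lower bounds for both rates (Theorem 4.5). We also show that the constant in the KL bound must grow exponentially with the Lipschitz constant and almost linearly with the dimension, as ours does (Proposition 4.6).

## 2. Background

Let $q_t$, $t\in[0,T]$, be the marginal densities of the forward process $dx=f(x,t)\,dt+g(t)\,dw_t$ on $\mathbb R^D$. We write $a=g^2/2$, $s=\nabla\log q_t$, and $\mathbb E_t$ for expectation under $q_t$. Given a network $s_\theta$, put

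$$u=s_\theta-s,\qquad b=f-as,\qquad v=f-as_\theta .$$

Let $Y_t$ and $X_t$ be the flows of $b$ and $v$ started at time $0$. The Fokker-Planck equation reads $\partial_tq_t=-\operatorname{div}(q_tb)$, so $q_t=(Y_t)_\#q_0$. The ODE model with prior $\pi$ is $p_\theta=(X_T^{-1})_\#\pi$. The score matching loss and the excess KL divergence are

$$J=\int_0^Ta\,\mathbb E_t|u|^2\,dt,\qquad \Delta(\theta)=\mathrm{KL}(q_0\|p_\theta)-\mathrm{KL}(q_T\|\pi).$$

For a vector field $w$, let $\mathcal L[w]=a\operatorname{div}w+a|w|^2-f\cdot w-\operatorname{div}f$. Then $\partial_t\log q_t=\mathcal L[s]$, and taking a gradient gives the score FPE $\partial_ts=\nabla\mathcal L[s]$ (Lai et al., 2023, Proposition 3.1). The residual of the network is

$$\epsilon=\partial_ts_\theta-\nabla\mathcal L[s_\theta].$$

Theorem 4.2 of Lai et al. (2023), together with their Lemma 4.1, gives

$$\Delta(\theta)\le J+C\sqrt J\,\big(M+\sqrt M+C_1\big)^{1/2},\qquad M=\sup_t\mathbb E_t\int_0^T|\epsilon(x,\tau)|^2d\tau, \tag{1}$$

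with $C,C_1>0$ independent of $\theta$. They assume Lipschitz and linear growth bounds on $f$, $s$, $s_\theta$ and on the scores of all the ODE marginals, as well as stretched-exponential tails.

**Notation.** We use $(\nabla w)_{ij}=\partial_jw_i$, the operator norm for matrices, and the Hellinger distance $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2(dx)}$. The symbol $\lesssim$ hides only absolute constants. Under Assumption A.1, the fields $s$, $s_\theta$, $f/a$ and $\nabla\log\pi$ are $L$-Lipschitz, and $\Lambda=L\int_0^Ta\,dt\ge1$.

## 3. Evolution of the score error

The score error affects the ODE density through its *Stein divergence*

$$\sigma=q_t^{-1}\operatorname{div}(q_tu)=\operatorname{div}u+s\cdot u .$$

The loss $J$ does not control $\sigma$. The next proposition shows why the residual helps. Define the curl matrix and the *corrected residual* by

$$\Omega=\nabla s_\theta-(\nabla s_\theta)^\top,\qquad \epsilon^\natural=\epsilon+\Omega v .$$

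If $s_\theta$ is conservative, meaning that it is a gradient, then $\Omega=0$ and $\epsilon^\natural=\epsilon$.

**Proposition 3.1 (Error equation).** *The score error satisfies*

$$\partial_tu=\nabla(a\sigma-v\cdot u)+\epsilon, \tag{2}$$

*or equivalently*

$$\partial_tu+(\nabla u)v+(\nabla v)^\top u=a\nabla\sigma+\epsilon^\natural. \tag{3}$$

Since $\mathbb E_t[u\cdot\nabla\sigma]=-\mathbb E_t\sigma^2$, the Stein divergence dissipates the score error. A large $\sigma$ can therefore persist only if the residual sustains it. This argument gives little information near $t=0$, where dissipation has not yet acted, and that interval needs separate treatment.

## 4. Theoretical implications of the error equation

Section 4.1 treats arbitrary networks, and Section 4.2 shows what conservativity adds. Section 4.3 gives the underlying Hellinger estimates, and Section 4.4 gives the lower bounds. All proofs are in Appendix B.

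### 4.1 Bounding $\mathrm{KL}(q_0\|p_\theta)$

We measure the residual on noised data, as is done in training:

$$R=\int_0^T\frac{\mathbb E_t|\epsilon|^2}{aL^2}\,dt,\qquad R^\natural=\int_0^T\frac{\mathbb E_t|\epsilon^\natural|^2}{aL^2}\,dt .$$

We also use a weighted score matching loss and the prior mismatch in Fisher information,

$$J_{\rm w}=\int_0^Ta\,\mathbb E_t\Big[\Big(D+\frac{|s|^2+|f/a|^2}{L}\Big)|u|^2\Big]dt,\qquad I_T=\frac1L\,\mathbb E_T\Big|\nabla\log\frac{q_T}\pi\Big|^2 .$$

The quantity $I_T$ does not depend on $\theta$ and vanishes when $\pi=q_T$. Finally, set

$$\kappa=D\Lambda(\Lambda+\log D)+e^{8\Lambda}.$$

**Theorem 4.1.** *Under Assumption A.1,*

$$\Delta(\theta)\lesssim\kappa\Big(J\log(e+1/J)+J_{\rm w}+\sqrt{JR}\Big)+e^{2\Lambda}\sqrt{JI_T}.$$

With the growth and tail conditions used for (1), the weight costs only a logarithmic factor. We can then also state the result in terms of $M$.

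**Corollary 4.2.** *Suppose that Assumptions A.1 and A.2 hold with tail exponent $k\in(0,2]$, and let $\tilde J=J\log^{2/k}(e+1/J)$. There is a constant $C$ independent of $\theta$ such that*

$$\Delta(\theta)\le C\Big(\tilde J+\min\Big\{\sqrt{JR},\sqrt{\tilde JM}\Big\}+\sqrt{JI_T}\Big).$$

*If $f=0$, the minimum is at most a constant times $\sqrt{JM}$.*

For example, let the data be sub-Gaussian, let $\pi=q_T$, and let $J$ and $M$ be at most $\delta$. As $\delta\to0$, (1) gives $O(\sqrt\delta)$, whereas Corollary 4.2 gives $O(\delta\log(1/\delta))$.

### 4.2 Conservativity

Both the weight and the logarithm disappear when the residual is measured as in Eq. (3).

**Theorem 4.3.** *Under Assumption A.1,*

$$\Delta(\theta)\lesssim\kappa\Big(J+\sqrt{JR^\natural}\Big)+e^{2\Lambda}\sqrt{JI_T}.$$

*In particular, if $s_\theta$ is conservative and $\pi=q_T$, then*

$$\mathrm{KL}(q_0\|p_\theta)\lesssim\kappa\big(J+\sqrt{JR}\big).$$

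Thus, once $R^\natural\lesssim J$, the ODE has the same linear dependence on $J$ as the stochastic sampler.

### 4.3 Hellinger distance

Both theorems follow from Hellinger estimates with much smaller constants. These also bound the total variation distance, which is at most $H$.

**Proposition 4.4.** *Let Assumption A.1 hold and put $H_\theta=H\big((X_T)_\#q_0,q_T\big)$. Then $H(q_0,p_\theta)\le H(q_T,\pi)+H_\theta$, and*

$$H_\theta^2\lesssim J\log(e+1/J)+\Lambda\big(J_{\rm w}+\sqrt{JR}\big), \tag{4}$$

$$H_\theta^2\lesssim(\Lambda+\log D)\big(J+\sqrt{JR^\natural}\big). \tag{5}$$

The likelihood ratio between $(X_T)_\#q_0$ and $q_T$ may be unbounded, so the usual passage from Hellinger distance to KL divergence would lose a logarithm. Lemma B.3 avoids this loss by using the bi-Lipschitz map that relates the two densities.

### 4.4 Optimality

In this section $g^2=2$, $T=1$, and $q_0=\pi=\gamma$ is the standard Gaussian. The drifts below preserve $\gamma$, so there is no prior mismatch.

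**Theorem 4.5.** *Let $0<j\le1$ and $0\le r\le1/j$.*

1. *For $D=1$ and $f=-x$, there is a conservative $s_\theta$ with $J\le j$, $R\le r$ and*
$$\mathrm{KL}(q_0\|p_\theta)\gtrsim j+\sqrt{jr}.$$
2. *For $D=3$ and $f=-x+(-x_2,x_1,0)$, there is an $s_\theta$ with $J\le j$, $R\le r$ and*
$$\mathrm{KL}(q_0\|p_\theta)\gtrsim j\log(e+1/j)+\sqrt{jr}.$$

*These fields satisfy Assumption A.1 with $L=2$, and Assumption A.2 with $k=2$ and absolute constants.*

Part 1 matches Theorem 4.3, and part 2 matches the bound in terms of $R$ in Corollary 4.2. Taking $r=0$ in part 2 gives exact solutions of the score FPE whose KL error is not $O(J)$. Hence $R^\natural$ cannot be replaced by $R$ in Theorem 4.3.

**Proposition 4.6.** *Suppose that $\mathrm{KL}(q_0\|p_\theta)\le\kappa'(D,\Lambda)\big(J+\sqrt{JR}\big)$ whenever Assumption A.1 holds, $s_\theta$ is conservative and $\pi=q_T$. Then there is an absolute constant $\Lambda_0$ such that*

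$$\kappa'(1,\Lambda)\gtrsim e^{2\Lambda}/\Lambda^2\quad(\Lambda\ge2),\qquad\kappa'(D,\Lambda_0)\gtrsim D/\log D\quad(D\ge2).$$

## 5. Training with the corrected regularizer

The correction $\Omega v$ involves only $s_\theta$, $f$ and $g$. It requires one Jacobian-vector product and one vector-Jacobian product, so $R^\natural$ can be estimated from the same samples as $R$. When $\pi=q_T$, Theorem 4.3 and the AM-GM inequality give, for every $\alpha>0$,

$$\mathrm{KL}(q_0\|p_\theta)\lesssim\kappa\,(1+\alpha^{-1/2})\,\big(J+\alpha R^\natural\big).$$

The denoising score matching loss differs from $J$ by a constant independent of $\theta$ (Vincent, 2011). The excess of the regularized population objective therefore controls the likelihood gap linearly, for every smooth Lipschitz network.

## 6. Related work and discussions

The closest result is Theorem 4.2 of Lai et al. (2023). It builds on the KL identity of Lu et al. (2022), who control the ODE likelihood by matching scores up to third order. Both works estimate the score of the ODE marginals, which we never do. Deveney et al. (2023) pointed out the additive constant in (1). They bound the Wasserstein distance between the ODE and SDE models on a bounded domain by a log-Fokker-Planck residual. For gradient fields, the transport form of the score FPE behind Eq. (3) is the viscous Burgers equation; see Sarkar (2026).

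Other work replaces the residual by smoothness assumptions. Huang, Huang and Lin (2024) obtain total variation error of order $J^{1/4}$ for networks with two bounded derivatives. For flows from a Gaussian law whose Lipschitz velocities have $\beta$-Hölder divergences, $0<\beta\le1$, Huang, Li and Huang (2026) prove that the sharp KL exponent on the squared velocity error is $\beta/(1+\beta)\le1/2$. Our bounds reach the exponent $1/2$ when $R$ is merely bounded, and improve on it as $R$ tends to zero. Oscillatory counterexamples appear in that paper and in Dax et al. (2023), and Lemma B.4 is of this known type. What we add is the calibration against the residual and the construction of exact non-conservative solutions.

Huang, Transue et al. (2025) bound the total variation error of a flow by the integrated Stein divergence of its velocity error, and leave KL control for future work. Our Ineq. (11) is the Hellinger form of their estimate. Comparing KL divergence with Hellinger distance by truncating the likelihood ratio is classical (Wong and Shen, 1995; see also Kaji, 2026). Lemma B.2 supplies the tail estimate that lets us truncate at a level independent of the error.

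Our results concern population losses and the continuous-time ODE. Like (1), they require a Lipschitz true score, so singular data must first be smoothed. The example that forces the logarithm uses a linear drift with a rotational part. We do not settle whether the full logarithm is needed for the standard variance exploding or variance preserving drift.

## 7. Conclusion

The score FPE residual improves the rate at which the ODE likelihood converges, because it controls the Stein divergence of the score error. The optimal rate is $J+\sqrt{JR}$ for conservative networks. Non-conservative networks can lose a logarithm, which a curl correction to the regularizer removes. The practical effect of this correction remains to be tested.

## Appendix A. Theoretical assumptions

**Assumption A.1.**

(a) The functions $g>0$, $f$, $s_\theta$ and $q_t(x)>0$ are smooth for $(x,t)\in\mathbb R^D\times[0,T]$. The prior $\pi$ is a smooth positive density, and $q_0$ has moments of all orders.

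(b) For every $t$, the fields $s$, $s_\theta$, $f/a$ and $\nabla\log\pi$ are $L$-Lipschitz in $x$. We take $L$ large enough that $\Lambda=L\int_0^Ta\,dt\ge1$.

**Assumption A.2.** There are constants $L',c>0$ and $k\in(0,2]$, independent of $\theta$, such that $|f|,|s|,|s_\theta|\le L'(1+|x|)$ and $\mathbb E_0e^{c|x|^k}\le L'$.

Given smoothness and positivity, both assumptions follow from Assumption F.1 of Lai et al. (2023) after adjusting constants.

## Appendix B. Proofs and discussions

### B.1 Proof of Proposition 3.1

Expanding the square in $\mathcal L$ gives

$$\mathcal L[s_\theta]-\mathcal L[s]=a(\operatorname{div}u+2s\cdot u+|u|^2)-f\cdot u=a\sigma-v\cdot u .$$

Together with the score FPE, this proves (2). Since $\nabla s$ is symmetric, $\Omega=\nabla u-(\nabla u)^\top$. Hence $\nabla(v\cdot u)=(\nabla u)v-\Omega v+(\nabla v)^\top u$, which gives (3). ∎

### B.2 Normalization and two lemmas

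Change variables to $x'=\sqrt L\,x$ and $t'=L\int_0^ta$. Scores are divided by $\sqrt L$, velocities by $a\sqrt L$, and both residuals by $aL^{3/2}$. The quantities $J$, $J_{\rm w}$, $R$, $R^\natural$, $I_T$ and all divergences between densities are unchanged. In Sections B.2–B.4 we may therefore assume

$$a=1,\qquad L=1,\qquad T=\Lambda,\qquad\|\nabla u\|,\|\nabla b\|,\|\nabla v\|\le2 .$$

We also assume $J>0$, since otherwise $u=0$ and all the upper bounds are immediate. Write $\|\cdot\|_t$ for the $L^2(q_t)$ norm, and set

$$\eta(t)=\|u\|_t^2,\qquad\mathsf D_t=\partial_t+b\cdot\nabla .$$

Since $b=v+u$, Eq. (3) implies

$$|\mathsf D_tu-\nabla\sigma-\epsilon^\natural|\le4|u| . \tag{6}$$

The fields $s,u,b,v$, the flows and their inverses grow at most linearly in $x$, uniformly in $t$. Thus $\sigma$ grows at most quadratically, and each moment of $q_t$ is bounded in $t$. For integration by parts, we use that $\int\operatorname{div}V\,dx=0$ if $V$ is locally Lipschitz and both $V$ and $\operatorname{div}V$ are integrable. In particular,

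$$\mathbb E_t[\sigma\varphi]=-\mathbb E_t[u\cdot\nabla\varphi]$$

for smooth $\varphi$ of polynomial growth with $\nabla\varphi\in L^2(q_t)$.

Define

$$\mathcal C=\int_0^\Lambda\mathbb E_t|u\cdot\epsilon|\,dt\le\sqrt{JR},\qquad\mathcal B=J+\sqrt{JR^\natural},\qquad\mathcal E=\min\{\mathcal B,\ J_{\rm w}+\mathcal C\}.$$

Note that $J\le\mathcal E$. We may assume $\mathcal E<\infty$.

**Lemma B.1 (Dissipation).** *For $0<t\le1$ and every integer $n\ge0$,*

$$t\,\eta(t)\lesssim\mathcal E,\qquad\int_0^1\tau\|\sigma\|_\tau^2\,d\tau\lesssim\mathcal E,\qquad\Big(\int_{2^{-n}}^\Lambda\|\sigma\|_\tau\,d\tau\Big)^2\lesssim nJ+\Lambda\mathcal E. \tag{7}$$

*Proof.* Let $\phi_m(x)=\phi(x/m)$, where $\phi$ is a smooth compactly supported cutoff equal to one near the origin. The continuity equation and integration by parts give

$$\frac{d}{dt}\mathbb E_t[\phi_m|u|^2]=2\mathbb E_t[\phi_mu\cdot\mathsf D_tu]+\mathbb E_t[|u|^2b\cdot\nabla\phi_m],$$

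$$\mathbb E_t[\phi_mu\cdot\nabla\sigma]=-\mathbb E_t[\phi_m\sigma^2]-\mathbb E_t[\sigma u\cdot\nabla\phi_m].$$

Insert (6), integrate in time and let $m\to\infty$. The terms containing $\nabla\phi_m$ vanish by polynomial growth. The term $u\cdot\epsilon^\natural$ is integrable because $\mathcal E<\infty$ and $\Omega v$ grows at most linearly. So $\eta$ is absolutely continuous and

$$\eta'+2\|\sigma\|_t^2\le8\eta+2\mathbb E_t[u\cdot\epsilon^\natural]. \tag{8}$$

By Cauchy-Schwarz, the time integral of the absolute value of the right side is $\lesssim\mathcal B$.

To use $\epsilon$ instead, observe that $u\cdot\Omega v=u\cdot\Omega b$ by antisymmetry, and that

$$u\cdot\Omega b=\tfrac12b\cdot\nabla|u|^2-u\cdot\nabla(b\cdot u)+u\cdot(\nabla b)u .$$

Integrating by parts and using $b=f-s$, we obtain

$$\begin{aligned}
2\mathbb E_t[u\cdot\Omega v]&=-\mathbb E_t\big[|u|^2(\operatorname{div}b+s\cdot b)\big]+2\mathbb E_t[\sigma\,b\cdot u]+2\mathbb E_t[u\cdot(\nabla b)u]\\
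&\le\|\sigma\|_t^2+C\,\mathbb E_t\big[(D+|s|^2+|f|^2)|u|^2\big],
\end{aligned}$$

with $C$ absolute. The term $\|\sigma\|_t^2$ is absorbed by the left side of (8). Taking the better of the two estimates, we get

$$\eta(t_2)+\int_{t_1}^{t_2}\|\sigma\|_\tau^2\,d\tau\le\eta(t_1)+C\mathcal E\qquad(0\le t_1\le t_2\le\Lambda).$$

Let $J(t)=\int_{t/2}^t\eta$. Averaging over $t_1\in[t/2,t]$, with $t_2=t$ or $t_2=\Lambda$, gives

$$\max\Big\{\eta(t),\int_t^\Lambda\|\sigma\|_\tau^2\,d\tau\Big\}\le\frac{2J(t)}t+C\mathcal E. \tag{9}$$

The first claim follows at once. For the second, integrate (9) over $t\in(0,1]$ and use $\int_0^1J(t)\,dt/t\le J\log2$.

For the third, (9) and Cauchy-Schwarz give

$$\int_1^\Lambda\|\sigma\|_\tau\,d\tau\lesssim\sqrt{\Lambda\mathcal E},\qquad\int_t^{2t}\|\sigma\|_\tau\,d\tau\lesssim\sqrt{J(t)}+\sqrt{t\mathcal E}\quad(t\le1/2).$$

Sum the last estimate over $t=2^{-i}$, $1\le i\le n$. The intervals defining the numbers $J(2^{-i})$ do not overlap, so $\sum_i\sqrt{J(2^{-i})}\le\sqrt{nJ}$. ∎

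**Lemma B.2 (Tails along the score).** *Let $q$ be a smooth positive density with all moments finite, whose score $s$ is $1$-Lipschitz. Let $\xi$ be a smooth vector field with $\|\nabla\xi\|\le A$, where $A>0$, and put $U=|s\cdot\xi|$. Then, for $\lambda\ge2D$ and $y\ge0$,*

$$\mathbb E_q(U-\lambda-y)_+\le\mathbb E_q|\xi|^2+Ae^{-y/A}\,\mathbb P_q(U>\lambda).$$

*Proof.* Let $V=q\,(U-\lambda)_+\,s/|s|^2$, with $V=0$ where $U\le\lambda$. This field is locally Lipschitz because $s\ne0$ on $\{U\ge\lambda\}$. Also $|V|\le q|\xi|$. Almost everywhere,

$$\frac{\operatorname{div}V}q=(U-\lambda)_++\mathbf 1_{U>\lambda}\frac{s\cdot\nabla U}{|s|^2}+(U-\lambda)_+\operatorname{div}\frac s{|s|^2}.$$

We have $|\nabla U|\le|\xi|+A|s|$. Since $I-2ss^\top/|s|^2$ is orthogonal,

$$\Big|\operatorname{div}\frac s{|s|^2}\Big|=\frac{\big|\operatorname{tr}[\nabla s\,(I-2ss^\top/|s|^2)]\big|}{|s|^2}\le\frac D{|s|^2}.$$

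On $\{U>\lambda\}$ we have $1/|s|\le|\xi|/U$ and $(U-\lambda)/U^2\le1/(4\lambda)$. Thus $\operatorname{div}V$ is integrable, and $\int\operatorname{div}V\,dx=0$ yields

$$G(\lambda):=\mathbb E_q(U-\lambda)_+\le A\,\mathbb P_q(U>\lambda)+\frac{1+D/4}\lambda\,\mathbb E_q|\xi|^2\le A\,\mathbb P_q(U>\lambda)+\mathbb E_q|\xi|^2. \tag{10}$$

The function $G$ is Lipschitz, with $G'(\lambda)=-\mathbb P_q(U>\lambda)$ almost everywhere. By (10), $e^{\lambda/A}\big(G(\lambda)-\mathbb E_q|\xi|^2\big)$ is nonincreasing on $[2D,\infty)$. Compare its values at $\lambda+y$ and $\lambda$, and apply (10) once more. ∎

### B.3 Proof of Proposition 4.4

Pull $q_t$ back by the learned flow, setting

$$\mu_t(x)=q_t(X_t(x))\det\nabla X_t(x).$$

Then $\mu_0=q_0$. Hellinger distance is invariant under diffeomorphisms, so $H(\mu_0,\mu_\Lambda)=H_\theta$ and $H(\mu_\Lambda,p_\theta)=H(q_T,\pi)$. The first claim is now the triangle inequality.

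Since $\partial_t\log q_t=-\operatorname{div}b-b\cdot s$ and $v=b-u$, we have $\partial_t\mu_t=-\sigma(X_t,t)\,\mu_t$. Applying Minkowski's inequality to $\partial_t\sqrt{\mu_t}$ gives

$$H(\mu_{t_1},\mu_{t_2})\le\frac12\int_{t_1}^{t_2}\|\sigma\|_t\,dt. \tag{11}$$

**Proof of (4).** Let $n\ge0$ be the least integer with $2^{-n}\le\sqrt J/D$. Then $n\lesssim\log D+\log(e+1/J)$. From $|\sigma|\le2D+|s||u|$ we get

$$\int_0^{2^{-n}}\|\sigma\|_t\,dt\le2\sqrt J+\sqrt{J_{\rm w}}.$$

Combining this with (7), (11) and $J\log D\le J_{\rm w}$ gives

$$H_\theta^2\lesssim J\log(e+1/J)+\Lambda(J_{\rm w}+\mathcal C). \tag{12}$$

This implies (4).

**Proof of (5).** Assume $R^\natural<\infty$. Let $n=\lceil\log_2D\rceil$ and $t_0=2^{-n}\le1/D$. By (7) and (11),

$$H(\mu_{t_0},\mu_\Lambda)^2\lesssim(\Lambda+\log D)\,\mathcal B .$$

It remains to show that $H(\mu_0,\mu_{t_0})^2\lesssim\mathcal B$. On this interval we integrate $\sigma$ in time before taking its norm.

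*Step 1: a linearized log-likelihood ratio.* For $t\le t_0$, define $\varphi$ by

$$\varphi(Y_t(x),t)=\int_t^{t_0}\sigma(Y_\tau(x),\tau)\,d\tau .$$

This function is smooth, grows at most quadratically, vanishes at time $t_0$, and satisfies $\mathsf D_t\varphi=-\sigma$. Hence

$$\mathsf D_t\nabla\varphi=-\nabla\sigma-(\nabla b)^\top\nabla\varphi .$$

For $\omega=u+\nabla\varphi$, the terms $\nabla\sigma$ here and in (6) cancel, leaving

$$|\mathsf D_t\omega|\le|\epsilon^\natural|+6|u|+2|\omega|,\qquad\omega(\cdot,t_0)=u(\cdot,t_0).$$

Apply Grönwall's inequality backward along $Y_t$, and then Minkowski's inequality in $L^2(q_0)$. Since $Y_t$ carries $q_0$ to $q_t$ and $t_0\le1$,

$$\sup_{t\le t_0}\|\omega\|_t\lesssim\sqrt{\eta(t_0)}+\sqrt{R^\natural}+\sqrt J .$$

Using $t_0\eta(t_0)\lesssim\mathcal B$ from (7), we find

$$Q:=\int_0^{t_0}\mathbb E_t|u\cdot\nabla\varphi|\,dt\le J+\sqrt{t_0J}\,\sup_{t\le t_0}\|\omega\|_t\lesssim\mathcal B. \tag{13}$$

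Moreover, $\mathsf D_t(\varphi^2)=-2\varphi\sigma$. Therefore

$$\mathbb E_t\varphi^2=2\int_t^{t_0}\mathbb E_\tau[\varphi\sigma]\,d\tau=-2\int_t^{t_0}\mathbb E_\tau[u\cdot\nabla\varphi]\,d\tau\le2Q. \tag{14}$$

*Step 2: the region where $\varphi<-1$.* Apply Lemma B.2 with $\xi=u$, $A=2$, $\lambda=4D$ and $y=2\log(1/t)$. The event $|s\cdot u|>4D$ implies $|\sigma|>2D$, so Chebyshev's inequality gives

$$\mathbb E_t(|s\cdot u|-4D-y)_+\le\eta(t)+t\|\sigma\|_t^2 .$$

Also $|\sigma|\le6D+y+(|s\cdot u|-4D-y)_+$, and $\mathbb P_{q_t}(\varphi<-1)\le2Q$ by (14). Using $t_0\le1/D$, (7) and (13), we conclude that

$$\int_0^{t_0}\mathbb E_t\big[|\sigma|\mathbf 1_{\varphi<-1}\big]dt\le2Q\int_0^{t_0}\Big(6D+2\log\frac1t\Big)dt+J+\int_0^1t\|\sigma\|_t^2\,dt\lesssim\mathcal B. \tag{15}$$

*Step 3: comparison with the learned flow.* Fix a $C^1$ function $F:\mathbb R\to(0,4]$ with $|F'|\le4$ and $F(z)=e^{-z}$ for $z\ge-1$. Then $|\sqrt{F(z)}-1|\le|z|$ for all $z$. Set

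$$m_t(x)=\mu_t(x)\,F\big(\varphi(X_t(x),t)\big).$$

We have $m_{t_0}=\mu_{t_0}$. Since $(\partial_t+v\cdot\nabla)\varphi=-\sigma-u\cdot\nabla\varphi$,

$$\partial_tm_t=-\mu_t\,\big[(F+F')(\varphi)\,\sigma+F'(\varphi)\,u\cdot\nabla\varphi\big](X_t,t).$$

The factor $F+F'$ vanishes on $[-1,\infty)$. Thus (13) and (15) give

$$H(m_0,\mu_{t_0})^2\le\|m_0-m_{t_0}\|_{L^1}\le8\int_0^{t_0}\mathbb E_t\big[|\sigma|\mathbf 1_{\varphi<-1}\big]dt+4Q\lesssim\mathcal B .$$

Finally, $H(\mu_0,m_0)^2\le\mathbb E_0\varphi^2\lesssim\mathcal B$ by (14). The triangle inequality in $L^2(dx)$, which does not require $m_0$ to have mass one, completes the proof. ∎

### B.4 Proofs of Theorems 4.1 and 4.3

**Lemma B.3 (From Hellinger distance to KL divergence).** *Let $q$ be as in Lemma B.2. Let $\Psi=\mathrm{id}+\xi$ be a smooth diffeomorphism with $\|\nabla\xi\|\le A$ and $|\log\det\nabla\Psi|\le K$, where $A\ge1$ and $K\ge2D$. Then*

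$$\mathrm{KL}(\Psi_\#q\|q)\lesssim(K+A)\,H(\Psi_\#q,q)^2+A\,\mathbb E_q|\xi|^2 .$$

*Proof.* Let $Z=\log q-\log q\circ\Psi-\log\det\nabla\Psi$, which is the log-likelihood ratio evaluated at $\Psi(x)$. Abbreviate $H=H(\Psi_\#q,q)$. A change of variables gives $\mathbb E_qe^{-Z}=1$ and

$$\mathrm{KL}(\Psi_\#q\|q)=\mathbb E_q[Z-1+e^{-Z}],\qquad H^2=\mathbb E_q(1-e^{-Z/2})^2 .$$

Since $(1-e^{-z/2})^2\ge1/7$ for $|z|\ge1$, we have $\mathbb P_q(|Z|\ge1)\le7H^2$.

Put $\lambda=K+2$. For all real $z$,

$$z-1+e^{-z}\lesssim\lambda\,(1-e^{-z/2})^2+(z-2\lambda)_+. \tag{16}$$

Indeed, for $z\ge1$ the left side is at most $2\lambda+(z-2\lambda)_+$. For $z\le1$, its ratio to $(1-e^{-z/2})^2$ is bounded, because this ratio tends to $2$ at $0$ and to $1$ at $-\infty$.

Taylor's theorem gives $|Z+s\cdot\xi|\le K+|\xi|^2/2$. With $U=|s\cdot\xi|$, it follows that

$$(Z-2\lambda)_+\le(U-\lambda)_++\tfrac12|\xi|^2,\qquad\{U>\lambda\}\subset\{|Z|\ge1\}\cup\{|\xi|^2\ge2\}.$$

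Lemma B.2 with $y=0$ therefore yields

$$\mathbb E_q(Z-2\lambda)_+\le\tfrac32\mathbb E_q|\xi|^2+A\big(7H^2+\tfrac12\mathbb E_q|\xi|^2\big).$$

Taking expectations in (16) proves the lemma. ∎

*Proof of Theorems 4.1 and 4.3.* Take $q=q_T$ and $\Psi=X_T\circ Y_T^{-1}$, so that $\Psi_\#q_T=(X_T)_\#q_0$. Both velocities are $2$-Lipschitz. Hence Lemma B.3 applies with $A=2e^{4\Lambda}$ and $K=4D\Lambda$.

Grönwall's inequality gives

$$|X_T-Y_T|\le\int_0^\Lambda e^{2(\Lambda-t)}|u(Y_t,t)|\,dt .$$

By Cauchy-Schwarz, $\mathbb E_T|\xi|^2\le e^{4\Lambda}J$. Thus

$$\mathrm{KL}(\Psi_\#q_T\|q_T)\lesssim(D\Lambda+e^{4\Lambda})H_\theta^2+e^{8\Lambda}J .$$

Let $\ell=\log(q_T/\pi)$, whose gradient is $2$-Lipschitz. Invariance of KL divergence under diffeomorphisms and Taylor's theorem give

$$\begin{aligned}
\mathrm{KL}(q_0\|p_\theta)&=\mathrm{KL}(\Psi_\#q_T\|\pi)=\mathrm{KL}(\Psi_\#q_T\|q_T)+\mathbb E_T\,\ell(x+\xi)\\
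&\le\mathrm{KL}(\Psi_\#q_T\|q_T)+\mathrm{KL}(q_T\|\pi)+\sqrt{I_T\,\mathbb E_T|\xi|^2}+\mathbb E_T|\xi|^2 .
\end{aligned}$$

Consequently,

$$\Delta(\theta)\lesssim(D\Lambda+e^{4\Lambda})H_\theta^2+e^{8\Lambda}J+e^{2\Lambda}\sqrt{JI_T}. \tag{17}$$

Since $e^{4\Lambda}\log D\le e^{8\Lambda}+D$, we have $(D\Lambda+e^{4\Lambda})(\Lambda+\log D)\lesssim\kappa$. Substituting (4) into (17) proves Theorem 4.1, and substituting (5) proves Theorem 4.3. ∎

### B.5 Proof of Corollary 4.2

We return to the original variables, in which $\mathcal C=L^{-1}\int_0^T\mathbb E_t|u\cdot\epsilon|\,dt$. In this proof, $C$ and $c'$ denote positive constants independent of $\theta$. By (12) and (17), Theorem 4.1 holds with $\mathcal C$ in place of $\sqrt{JR}$. It suffices to estimate $J_{\rm w}$ and $\mathcal C$.

Since $|Y_t(x)|\le C(1+|x|)$, the tail bound of Assumption A.2 holds uniformly for all $q_t$, with different constants. Also $|u|\le C(1+|x|)$. Splitting the integral at $|x|=\rho$ gives

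$$J_x:=\int_0^T\mathbb E_t\big[(1+|x|^2)|u|^2\big]dt\le C(1+\rho^2)J+Ce^{-c'\rho^k}.$$

Choose $c'\rho^k=\log(e+1/J)$. Then $J_{\rm w}\le CJ_x\le C\tilde J$.

Next, $|\partial_t\log q_t|=|\operatorname{div}b+b\cdot s|\le C(1+|x|^2)$. For each $(x,\tau)$, we therefore have $q_t(x)\ge q_\tau(x)/2$ on a time interval of length at least $c'/(1+|x|^2)$. Hence

$$q_\tau(x)\le C(1+|x|^2)\int_0^Tq_t(x)\,dt .$$

Cauchy-Schwarz now gives

$$\mathcal C^2\le CJ_x\int_0^T\!\!\int\frac{q_\tau(x)|\epsilon(x,\tau)|^2}{1+|x|^2}\,dx\,d\tau\le C\tilde JM .$$

Together with $\mathcal C\le\sqrt{JR}$, this proves the bound.

If $f=0$, then $\partial_t\log q_t=a(\operatorname{div}s+|s|^2)\ge-aLD$. So $q_\tau\le e^{\Lambda D}q_T$, and $R\le CM$. ∎

### B.6 Proof of Theorem 4.5

In all the examples $a=1$, $q_t=\gamma$ and $s=-x$. Thus $\mathrm{KL}(q_0\|p_\theta)=\mathrm{KL}\big((X_1)_\#\gamma\|\gamma\big)$. We specify $u$ and set $s_\theta=-x+u$.

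Fix two smooth functions $\zeta,\chi:\mathbb R\to[0,1]$. The bump $\zeta$ equals one on $[-3,3]$, vanishes outside $[-5,5]$, and satisfies $|\zeta'|\le1$. The step $\chi$ vanishes on $(-\infty,0]$, equals one on $[1,\infty)$, and satisfies $|\chi'|\le2$. For $0\le h\le1/4$ and $N\ge1$, put

$$\beta_{h,N}(z)=\frac hN\,\zeta(z)\sin(Nz).$$

**Lemma B.4.** *The time-one map $\Psi$ of $\dot z=-\beta_{h,N}(z)$ satisfies $\mathrm{KL}(\Psi_\#\gamma\|\gamma)\ge h^2/192$.*

*Proof.* A change of variables and Gaussian integration by parts give

$$\mathrm{KL}(\Psi_\#\gamma\|\gamma)=\mathbb E_\gamma\big[\tfrac12(\Psi-z)^2+\Psi'-1-\log\Psi'\big].$$

The integrand is nonnegative. Since $\mathbb E_\gamma\cos^2(Nz)\ge1/2$, the event $|\cos(Nz)|\ge1/2$ has probability at least $1/3$. Its intersection with $|z|\le2$ has probability at least $1/4$.

A trajectory starting in this intersection stays in $[-3,3]$, and its phase $Nz_t$ changes by at most $1/4$. So $\log\Psi'=-h\int_0^1\cos(Nz_t)\,dt$ has modulus between $h/4$ and $h$. The claim follows from $e^y-1-y\ge y^2/3$ for $|y|\le1$. ∎

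In each part of the theorem, it suffices to attain the two summands by separate examples and then choose the better one.

**Part 1.** Here $b=0$ and $v=-u$, so (2) becomes

$$\epsilon=\partial_tu-\nabla(\sigma+|u|^2). \tag{18}$$

First take $u=\sqrt j\,e^{-t}$. Then $\sigma=-xu$, $\epsilon=0$ and $J\le j$. The map $X_1$ is translation by $-d$, where $d=\sqrt j(1-e^{-1})$. So the KL divergence is $d^2/2\gtrsim j$. This settles the case $r\le j$.

For $r>j$, take $u=\beta_{h,N}$. Then $|u'|\le1/2$ and $J\le h^2/N^2$. By (18), $|\epsilon|\lesssim hN$, so $R\lesssim h^2N^2$. Choose

$$N=(r/j)^{1/4},\qquad h=c\,(jr)^{1/4},$$

with a small absolute constant $c$. Then $h\le1/4$, $J\le j$ and $R\le r$. Lemma B.4 gives a KL divergence $\gtrsim\sqrt{jr}$.

**Part 2.** Use polar coordinates $(\varrho,\vartheta)$ in the $(x_1,x_2)$-plane, with angular unit vector $e_\vartheta$, and write $z=x_3$. Now $b=\varrho e_\vartheta$. Since $\operatorname{div}(\gamma b)=0$, the Gaussian is stationary.

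Place the examples of part 1 in the coordinate $z$. Then $b\cdot u=0$, and the other two coordinates only rotate. The values of $J$, $R$ and the KL divergence are unchanged, which gives the term $\sqrt{jr}$.

For the other term we construct an exact solution of the score FPE. Let $N=\sqrt{\log(e+1/j)}\ge1$. For $h$ below a small absolute constant, define

$$\beta(\varrho,z)=\chi(\varrho-N)\,\beta_{h,N}(z),\qquad S=\partial_z\beta-z\beta+\beta^2 .$$

We have $|S|\lesssim h\chi(\varrho-N)$ and $|\nabla S|\lesssim hN$. Both $\beta$ and $S$ vanish for $\varrho\le N$, and we may assume $4|S|\le1/2$. Set

$$\nu=\frac{2S}{\varrho+\sqrt{\varrho^2-4S}},\qquad u=\nu\,e_\vartheta+\beta\,e_3,$$

with $u=0$ for $\varrho\le N$. The function $\nu$ is the small root of

$$\nu^2-\varrho\nu+S=0 .$$

The field $u$ is smooth and supported in $\{\varrho\ge N\}$. The bounds on $\beta$ and $S$ therefore give

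$$|u|\lesssim\frac hN\,\chi(\varrho-N),\qquad\|\nabla u\|\lesssim h .$$

In particular, $s_\theta$ is $2$-Lipschitz for small $h$.

Because $\nu$ does not depend on $\vartheta$ and $x\cdot e_\vartheta=0$, we have $\sigma=\partial_z\beta-z\beta$. Also $v\cdot u=\varrho\nu-\nu^2-\beta^2$. Hence

$$\sigma-v\cdot u=S-\varrho\nu+\nu^2=0 .$$

Since $u$ is independent of time, (2) shows that $\epsilon\equiv0$.

Let $P=\mathbb E_\gamma\chi(\varrho-N)^2\ge e^{-(N+1)^2/2}$. Then $J\lesssim h^2P/N^2$. The learned flow preserves $\varrho$, and for fixed $\varrho$ it moves $z$ by $\dot z=-\beta(\varrho,z)$. Pass to the marginal of $(\varrho,z)$ and apply Lemma B.4 conditionally on $\varrho$, with amplitude $h\chi(\varrho-N)$. This gives

$$\mathrm{KL}(q_0\|p_\theta)\ge h^2P/192 .$$

Finally, choose $h^2=c\,jN^2/P$. Since $j\le(1+e)e^{-N^2}$,

$$h^2\le c\,(1+e)\,N^2e^{-N^2+(N+1)^2/2}\lesssim c .$$

For a small absolute constant $c$, this choice is admissible and gives $J\le j$. The KL divergence is then $\gtrsim jN^2=j\log(e+1/j)$.

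In every example $|u|\lesssim1$, so Assumption A.2 holds with $k=2$ and absolute constants. ∎

**Remark.** The prior term in Theorems 4.1 and 4.3 is also needed. In the translation example, replace the prior by $\pi=\mathcal N(m,1)$ with $m>0$. Then $R=0$ and $\Delta(\theta)=md+d^2/2\gtrsim\sqrt{JI_T}$.

### B.7 Proof of Proposition 4.6

Take $f=-x$, $a=1$, $T=1$ and $q_0=\pi=\gamma$. Then $\Lambda=L$, and (18) holds.

**Lipschitz constant.** Let $D=1$ and $u=-lx$, where $l=\Lambda-1\ge1$. Then $\epsilon=-2l\Lambda x$, $J=l^2$ and $R=4l^2$. Since $X_1(x)=e^lx$, the KL divergence is $(e^{2l}-1-2l)/2\gtrsim e^{2\Lambda}$. This proves the first claim.

**Dimension.** Let $D\ge2$ and $m=7\sqrt{\log(eD)}$. Set

$$u=-me_1+\nabla\psi,\qquad\psi(x)=\frac{\chi(x_1-m/2)}{D^2}\sum_{i=2}^D\cos(Dx_i).$$

Direct differentiation gives $|\nabla\psi|+\|\nabla^2\psi\|\lesssim1$ and $|\nabla\operatorname{div}\nabla\psi|\lesssim D^{3/2}$. So $L$ can be taken to be an absolute constant $\Lambda_0$, and $J\lesssim m^2$.

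By (18), $\epsilon=-me_1$ on $\{x_1<m/2\}$, while $|\epsilon|\lesssim D^{3/2}+m+|x|$ everywhere. Cauchy-Schwarz and $\gamma(x_1\ge m/2)\le e^{-m^2/8}$ give

$$R\lesssim m^2+(D^3+m^2)\,e^{-m^2/16}\lesssim m^2 .$$

Thus $J+\sqrt{JR}\lesssim\log D$.

Along the learned flow, $\dot x_1\ge m-1$. If $x_1(0)\ge0$, then $\chi(x_1-m/2)=1$ throughout $[3/4,1]$, because $m\ge7$. For $i\ge2$, the phase $y_i=Dx_i$ satisfies

$$\dot y_i=\chi(x_1-m/2)\sin y_i .$$

Hence $\frac d{dt}\cos y_i=-\chi(x_1-m/2)\sin^2y_i\le0$, and $|\sin y_i(t)|\ge e^{-1}|\sin y_i(0)|$. It follows that

$$\cos y_i(1)\le\cos y_i(0)-\frac1{4e^2}\,\mathbf 1_{x_1(0)\ge0}\,\sin^2y_i(0).$$

Let $W=\sum_{i\ge2}\cos(Dx_i)$. The initial coordinates are independent and $\mathbb E_\gamma\sin^2(Dx_i)\ge1/4$. Therefore

$$\mathbb E_\gamma W-\mathbb E_{(X_1)_\#\gamma}W\ge c(D-1),\qquad c=\frac1{32e^2}.$$

Hoeffding's lemma gives $\log\mathbb E_\gamma e^{c(\mathbb E_\gamma W-W)}\le c^2(D-1)/2$. Apply the variational inequality $\mathrm{KL}(\mu\|\gamma)\ge\mathbb E_\mu G-\log\mathbb E_\gamma e^G$ with $\mu=(X_1)_\#\gamma$ and $G=c(\mathbb E_\gamma W-W)$. We obtain

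$$\mathrm{KL}(q_0\|p_\theta)\ge c^2(D-1)/2 .$$

Dividing by $J+\sqrt{JR}\lesssim\log D$ proves the second claim. ∎
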